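# Limits of Localization in the Combinatorial Theory of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vorontsov's combinatorial bounds measure the complexity of a learning method by its local growth function, which counts the error vectors produced over all partitions of one data set. We determine how small this function can be made, in the worst case, for problems that are learnable with a bounded number of leave-one-out errors. Methods are deterministic but otherwise arbitrary, and the training and testing sets have the same size $l$. A partial concept class of VC-dimension one is constructed for which the least worst-case local growth function of a correct method is $l^{(1+o(1))\log_2 l}$. For general error indicators satisfying a compactness condition, the answer depends on the Helly number of the sets of acceptable outputs. If it is finite, then in the hardest problems the logarithm of the least local growth function of a correct method has order $\ln^2 l$. For Hilbert-valued regression with a fixed tolerance, where the Helly number is infinite, the order is $\sqrt l\,\ln l$. In the latter case, no method can bring the worst-case value of Vorontsov's cross-validation bound below order $\sqrt{\ln l/l}$, although an error of order $1/l$ is attainable. The trade-off between local growth and training error is found in both cases.

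*Keywords:* computational learning theory, local growth function, incorrectness degree, Helly number, Ramsey theory, sample compression.

Vorontsov [1] showed that, in bounds of Vapnik–Chervonenkis type, the growth function of an algorithm family can be replaced by the *local growth function* of a learning method. He proposed that one should design methods that localize well instead of restricting the family. He also suggested that such methods can afford to be *correct*, that is, to make no training errors. This paper finds how far that program can be carried.

We give the designer every advantage. The problem is assumed to be learnable with at most $d$ leave-one-out errors on every admissible data set, so that a cross-validation error of $d/(l+1)$ is attainable. The method may be any deterministic mapping, and it may be chosen solely to make the bound small. We then ask for the worst-case value $\Lambda$ of its local growth function, and for the worst-case value $R$ of the cross-validation bound of [1].

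Table 1 gives the answers, up to constant factors, for the best method in the hardest problem. Here the training and testing sets both have size $l$, the ratio $n=l/d$ is large, and the permitted frequency $\sigma\ge0$ of training errors is below a small constant. The constants in the first row depend on the Helly number.

**Table 1**

| Error indicator | $\ln\Lambda$ | $R$ |
|---|---|---|
| Finite Helly number (classification; regression with a tolerance in $\mathbb R^m$) | $d\ln n\cdot\min\{\ln(1/\sigma),\ln n\}$ | $\ln^2 n/n$ |
| Regression with a tolerance in $\ell_2$ | $d\ln n\cdot\min\{1/\sigma,\sqrt n\}$ | $\sqrt{\ln n/n}$ |

The second row is an upper bound for every indicator considered here. If the Helly number is infinite, its entries for $R$ and for $\Lambda$ at $\sigma=0$ are attained for infinitely many $l$. The upper bounds adapt known compression arguments. The main contribution is the lower bounds, all of which come from one construction based on tournaments.

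Section 1 introduces problems and error indicators. Section 2 recalls the bound of [1] and discusses related work. Upper bounds are derived in Section 3, and the tournament problem is defined in Section 4. Section 5 shows that, on suitable data sets, every training object that a method actually uses contributes a separate factor to its local growth function. Section 6 shows that many objects must be used. The main theorems are proved in Section 7, and their consequences and limitations are discussed in Section 8.

## 1. LEARNABLE PROBLEMS AND ERROR INDICATORS

Let $Y$ be an output space. Each target value $z\in Y$ has a set $B(z)\subseteq Y$ of acceptable outputs, with $z\in B(z)$. The error indicator for an object $x$ with target value $y^*(x)$ is
$$I(x,y)=[\,y\notin B(y^*(x))\,].$$
Throughout the paper we assume the following *compactness condition*: every family of sets $B(z)$ with empty intersection has a finite subfamily with empty intersection. We also exclude the trivial case in which some output belongs to every $B(z)$.

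**Definition 1.** An integer $h\ge2$ is *critical* if there are $z_0,\dots,z_{h-1}$ such that the sets $B(z_p)$ have no common point, while any $h-1$ of them have one. The supremum $H$ of the critical integers is the *Helly number* of the indicator.

If $H$ is finite and any $H$ or fewer members of a family of sets $B(z)$ intersect, then the whole family intersects.

In classification, $B(z)=\{z\}$ and $H=2$. In regression with tolerance $\delta>0$, the set $B(z)$ is the closed ball of radius $\delta$ about $z$ in Euclidean space $\mathbb R^m$ or in Hilbert space $\ell_2$. The compactness condition holds because balls are weakly compact.

In $\ell_2$, every $h\ge2$ is critical. To see this, take pairwise orthogonal vectors $z_0,\dots,z_{h-1}$ of length $\rho$. The smallest ball containing $j$ of them is centered at their centroid and has squared radius $\rho^2(1-1/j)$. It suffices to choose $\rho$ so that
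$$\rho^2\Bigl(1-\frac1{h-1}\Bigr)\le\delta^2<\rho^2\Bigl(1-\frac1h\Bigr).$$
These points span an affine space of dimension $h-1$. Together with Helly's theorem, this gives $H=m+1$ for $\mathbb R^m$.

**Definition 2.** A *problem* $\mathcal P$ consists of an object space $X$ and a collection of *admissible* data sets. Each of them is a finite set of distinct objects with assigned target values. The collection is closed under taking subsets and contains sets of every size. A *method* $\mu$ maps admissible sets to *algorithms*, which are arbitrary functions $X\to Y$.

The admissible sets express prior knowledge about the data and the target. They may be all sets labeled by members of a given family of functions, or by members of a partial concept class in the sense of [2]. We impose no computability requirements.

**Definition 3.** Let $d\ge1$ be an integer. A problem is *$d$-learnable* if some method $\mu_0$ satisfies
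$$\sum_{x\in T}I\bigl(x,\mu_0(T\setminus\{x\})(x)\bigr)\le d$$
for every admissible $T$.

For example, binary classification problems of VC-dimension $d$ are $d$-learnable [2, 3], and so are multiclass families of DS-dimension $d$ [4]. We always assume that $\mu_0$ returns the target values on its training objects, since this does not affect the sum above.

## 2. THE LOCAL GROWTH FUNCTION AND KNOWN RESULTS

Let $L=2l$, let $X^L$ be admissible, and let $S$ range over its $l$-element subsets. Write $\nu(a,U)$ for the frequency of errors of an algorithm $a$ on a set $U$. The following characteristics of the pair $(\mu,X^L)$ are used in [1]:

- the *local growth function* $\Delta_L^l$ is the number of distinct vectors $\bigl(I(x,\mu(S)(x))\bigr)_{x\in X^L}$;
- the *incorrectness degree* $\sigma_L^l$ is the maximum of $\nu(\mu(S),S)$;
- $\bar\nu_L^l$ is the mean of $\nu(\mu(S),S)$;
- the *complete cross-validation functional* $Q_c$ is the mean of $\nu(\mu(S),X^L\setminus S)$.

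Averaging the inequality of Definition 3 over the $(l+1)$-element subsets of $X^L$ gives
$$Q_c(\mu_0,X^L)\le\frac d{l+1}.\tag{2.1}$$

By Corollary 2 of [1], $Q_c(\mu,X^L)$ is at most
$$R(\mu,X^L)=\inf_{0\le\varepsilon<1}\bigl\{\bar\nu_L^l+\varepsilon+\Delta_L^l\,\tilde\Gamma(\varepsilon,\sigma_L^l)\bigr\},\tag{2.2}$$
where
$$\tilde\Gamma(\varepsilon,\sigma)=\max_{\varepsilon l<m\le l+\sigma l}\ \sum_{0\le j\le\sigma l}\Bigl(\frac{m-2j}{l}-\varepsilon\Bigr)_+\frac{C_m^jC_{L-m}^{l-j}}{C_L^l}$$
and $C_m^j$ is the binomial coefficient.

**Definition 4.** For a problem $\mathcal P$, put
$$\Lambda(\mathcal P,l,\sigma)=\min_\mu\max_{X^L}\Delta_L^l(\mu,X^L),\qquad R(\mathcal P,l)=\inf_\mu\sup_{X^L}R(\mu,X^L),$$
where $X^L$ ranges over admissible sets. The minimum is taken over the methods with $\sigma_L^l\le\sigma$ on every admissible $X^L$. The infimum is taken over all methods.

We use one case of Hoeffding's inequality for sampling without replacement [5]. If $U\subseteq X^L$ has $m$ elements and $S$ is chosen uniformly, then
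$$P\{|U\cap S|\le m/4\}\le e^{-m/8}.\tag{2.3}$$

**Lemma 1.** *For every $\mu$ and $X^L$,*
$$\bar\nu_L^l+\frac{(\log_4\Delta_L^l-2)_+}{l}\le R(\mu,X^L)\le3\sigma_L^l+\frac{8\ln(l\Delta_L^l)+1}{l}.$$

**Proof.** Write $\Delta=\Delta_L^l$ and $\sigma=\sigma_L^l$. For the left inequality, fix $\varepsilon$ and put $m=\lceil\varepsilon l\rceil+1$, so that $m-2<\varepsilon l\le m-1$. If $m>l$, then $\varepsilon l>l-1\ge\log_4\Delta-1$, which suffices. If $m\le l$, keep only the term $j=0$. We have
$$\frac{C_{L-m}^l}{C_L^l}=\prod_{i=0}^{m-1}\frac{l-i}{2l-i}\ge4^{-m},$$
because the factors decrease and the product of all $l$ of them is $1/C_L^l\ge4^{-l}$. Since $4^u\ge u$ for real $u$,
$$l(\varepsilon+\Delta\tilde\Gamma)\ge m-2+4^{\log_4\Delta-m}\ge\log_4\Delta-2.$$

For the right inequality, note that nonzero terms have $m-j\le l$. Hence $\tilde\Gamma\le1-\varepsilon$, and letting $\varepsilon\to1$ gives $R\le\sigma+1$. Now put $\varepsilon=2\sigma+8\ln(l\Delta)/l$. If $\varepsilon\ge1$, we are done. Otherwise every nonzero term has $m-2j>\varepsilon l\ge2j$, so $j<m/4$. By (2.3), $\tilde\Gamma\le e^{-\varepsilon l/8}\le1/(l\Delta)$. Thus $R\le\sigma+\varepsilon+1/l$. ∎

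Complexity measures that depend on the method have been introduced several times since [1]. Examples are the algorithm-dependent growth function of Daniely et al. [6] and the algorithm-dependent Rademacher complexity of Sachs et al. [7]. Nagarajan and Kolter [8] showed that uniform convergence over the outputs of a particular method can fail to explain its performance. Our lower bounds concern all methods for a given problem.

The closest earlier results are lower bounds for sample compression. Alon et al. [2] proved that partial classes of VC-dimension one can require compression size $(\log l)^{1-o(1)}$, and Pabbaraju [9] transferred this to multiclass families. Pabbaraju's optimal refutation of the Alon–Saks–Seymour conjecture [10] has since given the tight order $d\log l$ [4]. Hanneke, Moran, and Waknine [11] ruled out compression of bounded size for list learning.

The arguments of [2, 4, 9] count the functions that are needed as the target varies over a whole class. They do not bound $\Delta_L^l$ from below, because this quantity refers to one data set with one target. The implication runs in the other direction: a small compression scheme gives a small local growth function. To our knowledge, no learnable problem was known in which every correct method has a superpolynomial local growth function.

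## 3. UPPER BOUNDS FOR THE LOCAL GROWTH FUNCTION

The constructions of this section follow the usual route from learning to compression [12, 13]. The Helly property takes the place of the majority vote, or of the median used in [14]. Boosting is applied in [15] to acceptable sets of bounded cardinality.

**Lemma 2.** *Let $\mu_0$ be as in Definition 3, let $w$ be a probability distribution on an admissible set $S$, and let $g\ge0$ be an integer. Then there is $D\subseteq S$ with $|D|\le g$ such that the errors of $\mu_0(D)$ have total weight at most $d/(g+1)$.*

**Proof.** Draw $x_0,\dots,x_g$ independently from $w$. Let $T$ be the set of all objects drawn, and let $D_j$ be the set of those drawn at positions other than $j$. If $x_j\in D_j$, then $\mu_0(D_j)$ does not err on $x_j$. The remaining objects $x_j$ are distinct and satisfy $D_j=T\setminus\{x_j\}$. Hence $\mu_0(D_j)$ errs on $x_j$ for at most $d$ values of $j$. By symmetry, the expected weight of the errors of $\mu_0(D_0)$ is at most $d/(g+1)$. ∎

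**Theorem 3.** *Let $\mathcal P$ be $d$-learnable, let $n=l/d>1$, and let $0\le\sigma<1$. Then*
$$\ln\Lambda(\mathcal P,l,\sigma)\le d\ln(2en)\min\{1/\sigma,\,2\sqrt n\}.\tag{3.1}$$
*If $H$ is finite and $\tau=\max\{\sigma,1/n\}$, then also*
$$\ln\Lambda(\mathcal P,l,\sigma)\le d\ln(2en)\bigl(4H\lceil3H\ln(1/\tau)\rceil+1\bigr).\tag{3.2}$$

**Proof.** For $g\ge d$, the number of subsets of $X^L$ with at most $g$ elements is
$$\sum_{j\le g}C_L^j\le(L/d)^g(1+d/L)^L\le(2en)^g.\tag{3.3}$$
In each construction below, the algorithm is determined by a few labeled subsets of the training set $S$. We fix one choice of these subsets for each $S$.

If $\sigma>0$, apply Lemma 2 with uniform weights and $g=\lfloor d/\sigma\rfloor$, and return $\mu_0(D)$. The frequency of training errors is at most $\sigma$, and $\Delta_L^l\le(2en)^{g}$.

Alternatively, take $g=\lfloor d\sqrt n\rfloor$. Then $\mu_0(D)$ makes fewer than $d\sqrt n$ errors on $S$, hence at most $g$. Replace its outputs on these objects by the target values. The resulting method is correct and has $\Delta_L^l\le(2en)^{2g}$. This proves (3.1).

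For (3.2), put $M=\lceil3H\ln(1/\tau)\rceil$. Given $M$ outputs, consider all sets $B(z)$ that miss fewer than $M/H$ of them. Any $H$ such sets contain one of the given outputs in common, so all such sets have a common point. Fix such a point and call it the *aggregate* of the outputs.

Give each object of $S$ weight 1. For $j=1,\dots,M$, use Lemma 2 to choose $D_j$ of size at most $4Hd$ such that the errors of $\mu_0(D_j)$ carry at most a fraction $1/(4H)$ of the current weight, and double their weights. The final total weight is at most $le^{M/(4H)}$.

Let $a(x)$ be the aggregate of $\mu_0(D_1)(x),\dots,\mu_0(D_M)(x)$. If $a$ errs on $x\in S$, then the weight of $x$ was doubled at least $M/H$ times. Therefore
$$\nu(a,S)\le e^{M/(4H)}2^{-M/H}\le e^{-M/(3H)}\le\tau.$$
If $\sigma<1/n$, there are at most $d$ errors, and we remove them as before. The algorithm is determined by $M$ subsets of size at most $4Hd$ and one subset of size at most $d$. Now (3.2) follows from (3.3). ∎

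## 4. THE TOURNAMENT PROBLEM

Fix a critical integer $h$ and an integer $c\ge1$. Let $z_p$, $p\in\mathbb Z_h$, be the values from Definition 1. For each $p$, choose an output $y_p$ that lies in $B(z_{p'})$ for all $p'\ne p$. An object with target value $z_p$ is said to have *label* $p$.

**Definition 5.** A *structure* is a finite linearly ordered set whose elements are distributed among $c$ numbered *components*. Any two elements of the same component are joined by exactly one directed arc, and each arc carries a *mark* from $\mathbb Z_h$. There are no arcs between components.

**Definition 6.** The object space of the *tournament problem* $\mathcal T(h,c)$ is the disjoint union of one structure from each isomorphism class. A labeled set is admissible if it lies in one of these structures and every arc $u\to v$ between its elements is marked with the label of $v$.

Thus a training object reveals the labels of the objects to which it sends arcs. In each component of an admissible set, at most one element receives no arc from the others. We call it the *source*. The sources are handled by the standard modular strategy for hat guessing [16].

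**Lemma 4.** *The problem $\mathcal T(h,dh)$ is $d$-learnable.*

**Proof.** Index the components by pairs $(i,j)$ with $1\le i\le d$ and $j\in\mathbb Z_h$. For an admissible $T$, let $w_{ij}(T)$ be the label of its source in component $(i,j)$, or 0 if there is none.

Let $S$ be the training set, and let $x\notin S$ belong to component $(i,j)$. If some arc leads from $S$ to $x$, take the first such arc and output $z_p$, where $p$ is its mark. Otherwise output $y_p$ with
$$p=j-\sum_{j'\ne j}w_{ij'}(S).$$

Suppose that $S=T\setminus\{x\}$ for an admissible $T\ni x$. The first rule makes no error. The second rule is used only if $x$ is a source of $T$, and it errs only if $x$ has label $p$. Removing $x$ does not change the other components, so an error implies $\sum_{j'}w_{ij'}(T)=j$. For each $i$, only one $j$ satisfies this equation. ∎

## 5. ESSENTIAL OBJECTS OF A LEARNING METHOD

Fix $l$ and an arbitrary method $\mu$ for $\mathcal T(h,c)$. We first restrict $\mu$ to a part of the object space where its errors depend only on isomorphism types. Reductions of this kind, based on the ordinary Ramsey theorem, are used in [13, 17]. We need the structural version.

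Fix finite sets of vertex colors and pair colors. A *colored graph* is a finite linearly ordered set in which every element and every pair has a color. Copies must preserve the order and all colors.

**Theorem** (Nešetřil and Rödl [18]; Abramson and Harrington [19]). *For any colored graphs $F$ and $G$ and any integer $K$, there is a colored graph $G^*$ with the following property. Whenever the copies of $F$ in $G^*$ are divided into $K$ classes, there is a copy of $G$ in $G^*$ in which all copies of $F$ belong to one class.*

By repeated application, the same holds for finitely many graphs $F$ simultaneously.

A *configuration* is a structure together with a labeling in which each arc is marked with the label of its head. To specify a configuration, one may choose the order, components, labels, and arc directions freely. The marks are then determined.

**Definition 7.** Let $S=\{u_1<\dots<u_l\}$ be a configuration, and let $x$ be an element of a configuration containing $S$. The *type* $\pi(x,S)$ consists of the component of $x$, the label of $x$, and $l$ *coordinates*. The $i$th coordinate records whether $x<u_i$, $x=u_i$, or $x>u_i$, together with the direction of the arc between $x$ and $u_i$ if there is one.

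**Lemma 5.** *There are $\{0,1\}$-valued functions $f_S$ on the types over $l$-element configurations $S$, depending only on the isomorphism class of $S$, with the following properties.*

(i) *Every configuration of size $L$ is isomorphic to an admissible set $X^L$ such that*
$$I(x,\mu(S)(x))=f_S(\pi(x,S))$$
*for all $x\in X^L$ and all $l$-element subsets $S\subset X^L$.*

(ii) *Let $\pi^p$, $p\in\mathbb Z_h$, be types of an element outside $S$ that receives no arc from $S$. Suppose that they differ only in the label $p$. Then $f_S(\pi^p)=1$ for some $p$.*

**Proof.** Encode a structure as a colored graph. A vertex is colored by its component. A pair within a component is colored by the mark of its arc and the direction of the arc relative to the order. All other pairs receive one fixed color from the same set. Conversely, any colored graph yields a structure if the colors of pairs from different components are ignored.

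Let $G$ be a structure containing copies of all structures with at most $L$ elements. Apply the theorem to $G$ and to all structures $F$ of sizes $l$ and $l+1$. Identify the resulting $G^*$ with the corresponding structure in the object space.

The class of a subset $U\subseteq G^*$ of size $l$ or $l+1$ is the following table, in which elements are named by their ranks in $U$. For each $l$-element subset $S\subseteq U$, each admissible labeling of $S$, each $x\in U$, and each $p\in\mathbb Z_h$, the table records whether $\mu(S)(x)\notin B(z_p)$. The number $K$ of possible tables is bounded in terms of $l$ and $h$. We obtain a copy $G'$ of $G$ in which isomorphic subsets of these sizes have the same table.

The isomorphism class of $S$ and the type of $x$ determine the configuration $S\cup\{x\}$ and the position of $x$ in it. Embed its structure in $G'$, and define $f_S(\pi(x,S))$ to be the corresponding table entry. The value does not depend on the embedding. To obtain (i), embed the given configuration in $G'$ and carry over its labels.

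In (ii), no arc enters $x$, so no mark depends on the label of $x$. We may therefore use the same labeled training set and the same object $x$ in $G'$ for all $p$. The output $\mu(S)(x)$ lies outside at least one of the sets $B(z_p)$. ∎

**Definition 8.** An element $u_i\in S$ is *essential* if $f_S(\pi)\ne f_S(\pi')$ for two types $\pi,\pi'$ that differ only in the $i$th coordinate.

The next lemma is the central step. Any dependence on a training object, including mere memorization of that object, can be made visible in the error vector on a single data set.

**Lemma 6.** *If some $l$-element configuration has at least $s\ge1$ essential elements, then there is an admissible $X^L$ with*
$$\Delta_L^l(\mu,X^L)\ge\Bigl(\frac l{2s}\Bigr)^s.$$

**Proof.** Let $S=\{u_1<\dots<u_l\}$ be this configuration. Let $J$ be a set of $s$ indices of essential elements, and put $b=\lfloor l/(2s)\rfloor+1$.

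For $i\in J$, replace $u_i$ by a block $V_i=\{u_i^1<\dots<u_i^b\}$. For $i\notin J$, put $V_i=\{u_i\}$. The elements of $V_i$ inherit the component and label of $u_i$. The order and the arcs between different blocks are inherited from $S$.

For $\omega\in\{1,\dots,b\}^J$, let $S_\omega$ consist of the elements $u_i^{\omega_i}$, $i\in J$, and $u_i$, $i\notin J$. Every $S_\omega$ is isomorphic to $S$.

For each $i\in J$, take types $\pi,\pi'$ as in Definition 8. We arrange that, whenever $\omega_i<\omega_i'$, some object has one of these types over $S_\omega$ and the other over $S_{\omega'}$.

*Case 1: one of the types, say $\pi$, specifies $x=u_i$.* Then $\pi$ is the type of $u_i$. The type $\pi'$ describes a new element that has the same component and label as $u_i$, and the same relations to all other $u_j$.

Suppose that $\pi'$ specifies $x>u_i$. Direct every arc inside $V_i$ so that the larger element is related to the smaller as $x$ is related to $u_i$ in $\pi'$. Then $u_i^{\omega_i'}$ has type $\pi'$ over $S_\omega$ and type $\pi$ over $S_{\omega'}$. If $\pi'$ specifies $x<u_i$, exchange the roles of larger and smaller and use $u_i^{\omega_i}$.

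*Case 2: neither type specifies $x=u_i$.* Neither specifies $x=u_j$ for another $j$, since both would then be the type of $u_j$. If the two types put $x$ on different sides of $u_i$, name them so that $\pi$ specifies $x>u_i$.

Add new elements $x_i^1,\dots,x_i^{b-1}$ with the component and label common to both types. For $j\ne i$, relate $x_i^a$ to all of $V_j$ according to their common $j$th coordinate. Relate $x_i^a$ to $u_i^1,\dots,u_i^a$ according to the $i$th coordinate of $\pi$, and to $u_i^{a+1},\dots,u_i^b$ according to that of $\pi'$.

These requirements are compatible with a linear order. If both types put $x$ on the same side of $u_i$, then $x_i^a$ goes outside the blocks, in the position they both prescribe. Otherwise both types put $x$ above all $u_j$ with $j<i$ and below all $u_j$ with $j>i$, and $x_i^a$ goes between $u_i^a$ and $u_i^{a+1}$. In either situation, $x_i^{\omega_i}$ has type $\pi$ over $S_\omega$ and type $\pi'$ over $S_{\omega'}$.

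The requirements for different $i$ concern different pairs of elements. Order new elements that occupy the same position arbitrarily, and direct all remaining arcs arbitrarily. The resulting configuration has at most $l+2s(b-1)\le L$ elements. Extend it to size $L$ and apply Lemma 5(i). The $b^s$ training sets $S_\omega$ produce pairwise distinct error vectors, and $b\ge l/(2s)$. ∎

**Lemma 7.** *Let $W$ be a nonempty set of consecutive elements of an $l$-element configuration $S$, all in one component. Suppose that $W$ contains no essential element and receives no arc from an essential element. Then there is a label $p$ such that $f_S(\pi(u,S))=1$ for every $u\in W$ with label $p$.*

**Proof.** Let $\pi^p$ be the type of a new element with label $p$ that lies in the component of $W$, immediately precedes $W$, and sends arcs to all elements of that component. By Lemma 5(ii), we can fix $p$ with $f_S(\pi^p)=1$.

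Let $u\in W$ have label $p$. We transform $\pi(u,S)$ into $\pi^p$ in three stages. First, replace the coordinate "$x=u$" by "$x<u$ and $x\to u$." Next, move $x$ to the left past the preceding elements of $W$, one at a time. Finally, reverse the arcs that enter $x$, one at a time.

Every intermediate description is a type, since positions and arc directions can be chosen freely. Each step changes one coordinate, and this coordinate belongs to an element of $W$ or to an element that sends an arc to $u$. No such element is essential, so the value of $f_S$ never changes. ∎

## 6. LOWER BOUNDS FOR THE LOCAL GROWTH FUNCTION

To force many elements to be essential, we use tournaments without small dominating sets. The next lemma is due to Erdős [20]; we include its short proof. Put $q(1)=1$ and $q(t)=t^22^t$ for $t\ge2$.

**Lemma 8.** *There is a tournament on $q(t)$ vertices in which, for every set $D$ of fewer than $t$ vertices, some vertex outside $D$ receives no arc from $D$.*

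**Proof.** The case $t=1$ is trivial. For $t\ge2$, put $q=q(t)$ and direct the arcs independently and uniformly at random. It suffices to consider $|D|=t-1$. The probability of failure is at most
$$q^{t-1}(1-2^{1-t})^{q-t+1}\le\exp\bigl((t-1)\ln q-(2t^2-1)\bigr).$$
This is less than 1 because $\ln q\le2t$. ∎

**Theorem 9.** *Let $h$ be critical, let $c,t\ge1$, and put $q=q(t)$. Assume that $r=\lfloor l/(cqh)\rfloor\ge1$. Let $\mu$ be a method for $\mathcal T(h,c)$. Then some admissible $X^L$ satisfies $\Delta_L^l(\mu,X^L)\ge(l/(2s))^s$ in each of the following cases:*

(a) *$s=ct$, and $\sigma_L^l=0$ on all admissible sets of size $L$;*

(b) *$s=\lceil ct/2\rceil$, and $\sigma_L^l\le1/(4qh)$ on all such sets;*

(c) *$s=\lceil ct/2\rceil$, $r\ge4\ln(4qh)$, and $\bar\nu_L^l\le1/(16qh)$ on all such sets.*

**Proof.** Construct a configuration $T$ of size $L$ as follows. Each component consists of $q$ *cells*. A cell is a set of consecutive elements in which every label occurs at least $2r$ times. This is possible because $2rcqh\le L$. Arcs between the cells of a component follow the tournament of Lemma 8, and arcs inside a cell are arbitrary. Identify $T$ with the admissible set given by Lemma 5(i).

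By Lemma 6, it suffices to show that some $l$-element subset $S\subset T$ has at least $s$ essential elements. Assume that none does.

Call a component *poor* for $S$ if it contains fewer than $t$ essential elements of $S$. By Lemma 8, a poor component has a cell $W$ that contains no essential element and receives no arc from one. If $W\cap S$ is nonempty, Lemma 7 shows that $\mu(S)$ errs on all elements of $W\cap S$ with a certain label.

In cases (a) and (b), choose $S$ so that every label occurs at least $r$ times in every cell. Then each poor component contributes at least $r$ training errors. In case (a), at least one component is poor, which is a contradiction. In case (b), we have $s-1<ct/2$, so more than $c/2$ components are poor. Since $r>l/(2cqh)$,
$$\nu(\mu(S),S)\ge\frac{cr}{2l}>\frac1{4qh},$$
which is again a contradiction.

In case (c), choose $S$ uniformly at random. Call a component *depleted* if, for one of its cells $W$, some label occurs at most $r/2$ times in $W\cap S$. By (2.3), a given component is depleted with probability at most $qhe^{-r/4}\le1/4$. For every $S$, more than $c/2$ components are poor. On average, therefore, at least $c/4$ components are poor and not depleted, and each of them contributes more than $r/2$ errors. Thus
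$$\bar\nu_L^l(\mu,T)\ge\frac{cr}{8l}>\frac1{16qh},$$
contrary to the assumption. ∎

For binary classification, the theorem gives the exact leading term of the exponent. The VC-dimension of a problem is the largest size of a set of objects all of whose binary labelings are admissible.

**Corollary 1.** *In classification with $Y=\{0,1\}$, the problem $\mathcal T(2,c)$ has VC-dimension $c$. For fixed $c$ and $l\to\infty$,*
$$\Lambda(\mathcal T(2,c),l,0)=l^{(c+o(1))\log_2l}.$$

**Proof.** Among two objects of one component, the label of one is fixed by the arc between them. Objects in distinct components of one structure can be labeled freely. Hence the VC-dimension is $c$.

For the lower bound, apply Theorem 9(a) with the largest $t$ such that $2cq(t)\le l$. This $t$ is $(1+o(1))\log_2l$.

For the upper bound, recall that every tournament has a vertex that sends arcs to at least half of the others. Repeating this choice in each component of a training set $S$ gives a set $D\subseteq S$ with $|D|\le c(1+\log_2l)$ that sends an arc to every element of $S\setminus D$. Define an algorithm as follows. On $D$, it returns the given labels. On any other object, it returns the mark of the first arc from $D$ to that object, or 0 if there is no such arc. This algorithm is correct on $S$ and is determined by $D$. Hence $\Delta_L^l\le(L+1)^{c(1+\log_2l)}$. ∎

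## 7. THE HELLY NUMBER AND THE LIMITS OF LOCALIZATION

Throughout this section, $n=l/d$.

**Theorem 10.** *Let the Helly number $H$ be finite. There are positive constants $\alpha,\beta,\sigma_0,n_0$, depending only on $H$, such that the following holds for every $d\ge1$.*

(1) *Every $d$-learnable problem satisfies, for $n\ge n_0$ and $0\le\sigma\le\sigma_0$,*
$$\ln\Lambda(\mathcal P,l,\sigma)\le\beta\,d\ln n\,\min\{\ln(1/\sigma),\ln n\},\qquad R(\mathcal P,l)\le\beta\,\frac{\ln^2n}{n}.$$

(2) *The $d$-learnable problem $\mathcal P=\mathcal T(H,dH)$ satisfies, in the same range,*
$$\ln\Lambda(\mathcal P,l,\sigma)\ge\alpha\,d\ln n\,\min\{\ln(1/\sigma),\ln n\},\qquad R(\mathcal P,l)\ge\alpha\,\frac{\ln^2n}{n}.$$

**Proof.** The first inequality in (1) follows from (3.2). The second follows from the first with $\sigma=0$ and from Lemma 1, since $\ln l\le d\ln n$ for $n\ge e$.

For (2), put $\theta=\max\{\sigma,n^{-1/2}\}$, and let $t$ be the largest integer with $4H^2q(t)\le1/\theta$. If $\sigma_0$ is small enough and $n_0$ is large enough, then
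$$\tfrac12\log_2(1/\theta)\le t\le\log_2n.$$
We apply Theorem 9 with $h=H$ and $c=dH$. Its parameters satisfy
$$\frac1{4qH}\ge\theta,\qquad r=\Bigl\lfloor\frac n{H^2q}\Bigr\rfloor\ge4\sqrt n-1\ge4\ln\sqrt n\ge4\ln(4qH).$$
For $s=\lceil dHt/2\rceil$, we have $dt\le s\le dHt$. For large $n$, this gives $l/(2s)\ge n/(2H\log_2n)\ge\sqrt n$. The conclusion of Theorem 9 therefore implies
$$\ln\Delta_L^l\ge\tfrac14\,d\ln n\,\ln(1/\theta).\tag{7.1}$$
Case (b) applies to every method with incorrectness degree at most $\sigma$. Since $\ln(1/\theta)\ge\frac12\min\{\ln(1/\sigma),\ln n\}$, the bound for $\Lambda$ follows.

Now take $\theta=n^{-1/2}$ and an arbitrary method. By case (c), some admissible set satisfies either $\bar\nu_L^l>1/(4\sqrt n)$ or (7.1). In both situations, Lemma 1 gives the bound for $R$. ∎

**Theorem 11.** *There are positive absolute constants $\alpha,\beta,n_0$ such that the following holds for every $d\ge1$.*

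(1) *Whatever the Helly number, every $d$-learnable problem satisfies, for $n\ge n_0$ and $0\le\sigma\le1/8$,*
$$\ln\Lambda(\mathcal P,l,\sigma)\le\beta\,d\ln n\,\min\{1/\sigma,\sqrt n\},\qquad R(\mathcal P,l)\le\beta\sqrt{\frac{\ln n}n}.$$

(2) *If every $h\ge2$ is critical, as in regression with a tolerance in $\ell_2$, then one $d$-learnable problem satisfies, throughout the same range,*
$$\ln\Lambda(\mathcal P,l,\sigma)\ge\alpha\,d\ln n\,\min\{1/\sigma,\sqrt n\},\qquad R(\mathcal P,l)\ge\alpha\sqrt{\frac{\ln n}n}.$$

(3) *If $H=\infty$, then there is a $d$-learnable problem for which each inequality in (2), with $\sigma=0$, holds for infinitely many $l$.*

**Proof.** The first inequality in (1) follows from (3.1). For the second, use (3.1) with $\sigma=\sqrt{\ln n/n}$ and apply Lemma 1.

For (2) and (3), let $\mathcal P$ be the disjoint union of the problems $\mathcal T(h,dh)$ over all critical $h$. A set is admissible if it is admissible in one of them. By Lemma 4, $\mathcal P$ is $d$-learnable. Any method for $\mathcal P$ restricts to a method for each $\mathcal T(h,dh)$.

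Let $h\le\sqrt n$ be critical, and apply Theorem 9 with $t=q=1$ and $c=dh$. Then $r=\lfloor n/h^2\rfloor\ge1$. For $s=\lceil dh/2\rceil$ and $n\ge16$, we have $l/(2s)\ge n/(2h)\ge n^{1/4}$. The conclusion of Theorem 9 therefore implies
$$\ln\Delta_L^l\ge\tfrac18\,dh\ln n.\tag{7.2}$$

To bound $\Lambda$ in (2), take $h=\lfloor\min\{\sqrt n,1/(4\sigma)\}\rfloor\ge2$ and use case (b).

To bound $R$, take
$$h=\Bigl\lfloor\sqrt{n/(8\ln n)}\Bigr\rfloor.\tag{7.3}$$
For large $n$, we have $h\ge2$ and $r\ge8\ln n-1\ge4\ln(4h)$. By case (c), every method has an admissible set on which either $\bar\nu_L^l>1/(16h)$ or (7.2) holds. Both $1/h$ and $h\ln n/n$ have order $\sqrt{\ln n/n}$, so Lemma 1 completes the proof of (2).

For (3), let $h$ run through the large critical integers. The argument for $\Lambda$ applies at $l=dh^2$. The argument for $R$ applies at $l=dn$ for any integer $n$ satisfying (7.3). Such an $n$ exists for every large $h$, because $\sqrt{n/(8\ln n)}$ tends to infinity with increments tending to zero. ∎

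## 8. SOME CONSEQUENCES AND LIMITATIONS

**1.** When $Y$ is large enough, the restrictions on admissible sets can be replaced by the usual assumption that the target belongs to a family $A$ of everywhere defined functions. We use the device of [9].

Suppose that $Y$ has infinitely many values not used in our problem. This holds for classification with infinitely many classes and for the regression problems above. There are countably many admissible sets $S$. Give each its own unused value $v_S$, and let $a_S$ equal the target values on $S$ and $v_S$ elsewhere. Put $A=\{a_S\}$, and declare admissible every finite set labeled by a member of $A$.

The new problem is $d$-learnable: return $a_S$ if $v_S$ occurs in the training set, and apply $\mu_0$ otherwise. A data set containing a new value then has at most one leave-one-out error, and any other data set has at most $d$. All lower bounds persist, because the collection of admissible sets has only grown. No such reformulation is possible for $Y=\{0,1\}$, where a learnable family of everywhere defined functions has a polynomial growth function.

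**2.** Section 6 of [1] recommends correct methods, on the grounds that correctness need not increase the local growth function by much. Theorem 10 gives its worst-case cost. For finite $H$, the optimal value of $\Delta_L^l$ is $n$ raised to a power of order $d\ln(1/\sigma)$, down to $\sigma=1/n$. Nevertheless, correct methods attain the optimal worst-case order of bound (2.2), so the recommendation stands in this case.

It fails for the $\ell_2$-valued problem of Theorem 11. By that theorem and Lemma 1, every correct method has $R(\mu,X^L)$ of order at least $\ln n/\sqrt n$ on some data set, whereas an incorrect method attains order $\sqrt{\ln n/n}$. Both values are far above the error $d/(l+1)<1/n$ guaranteed by (2.1).

**3.** If the error vectors of the local family have VC-dimension $v$, then $\Delta_L^l\le(L+1)^v$. By Corollary 1, in a problem of VC-dimension one, every correct method can be forced to have $v\ge(1-o(1))\log_2l$.

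If a correct algorithm can always be reconstructed from at most $g$ training objects and $g$ bits, then $\Delta_L^l\le(L+1)^g2^{g+1}$. For fixed $d$ and large $l$, Theorem 10 thus recovers the compression lower bound of order $d\log l$ from [4, 10], without using communication complexity. For $\ell_2$-valued regression and $l\ge\max\{d^2,n_0d\}$, Theorem 11 shows that $d$-learnable problems can require $g$ of order $\sqrt{dl}$. The construction in Theorem 3 attains this order.

**4.** The lower bounds concern deterministic methods and worst-case data sets, which are chosen after the method and lie in very large structures. The dependence of the constants in Theorem 10 on $H$ has not been optimized.

The many error vectors in Lemma 6 may come from a small fraction of the partitions. The local growth function counts all of them equally. Our results therefore do not limit bounds that take the frequencies of error vectors into account, such as those based on conditional mutual information [21]. They show that the gap between (2.1) and (2.2) cannot be closed by any choice of deterministic learning method, so that closing it requires a different bound.

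## REFERENCES

1. K. V. Vorontsov, "Combinatorial Substantiation of Learning Algorithms," Comput. Math. Math. Phys. **44**, 1997–2009 (2004).
2. N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A Theory of PAC Learnability of Partial Concept Classes," *Proc. FOCS 2021*, pp. 658–671; arXiv:2107.08444.
3. D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-Functions on Randomly Drawn Points," Inform. Comput. **115**, 248–292 (1994).
4. C. Pabbaraju, "The Optimal Sample Complexity of Multiclass and List Learning," arXiv:2604.24749 (2026).
5. W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables," J. Am. Stat. Assoc. **58**, 13–30 (1963).
6. A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz, "Multiclass Learnability and the ERM Principle," arXiv:1308.2893 (2013).
7. S. Sachs, T. van Erven, L. Hodgkinson, R. Khanna, and U. Şimşekli, "Generalization Guarantees via Algorithm-Dependent Rademacher Complexity," arXiv:2307.02501 (2023).
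8. V. Nagarajan and J. Z. Kolter, "Uniform Convergence May Be Unable to Explain Generalization in Deep Learning," *Proc. NeurIPS 2019*.
9. C. Pabbaraju, "Multiclass Learnability Does Not Imply Sample Compression," arXiv:2308.06424 (2023).
10. C. Pabbaraju, "Optimal Unambiguous DNFs and Alon-Saks-Seymour," arXiv:2608.02533 (2026).
11. S. Hanneke, S. Moran, and T. Waknine, "List Sample Compression and Uniform Convergence," arXiv:2403.10889 (2024).
12. Y. Freund, "Boosting a Weak Learning Algorithm by Majority," Inform. Comput. **121**, 256–285 (1995).
13. O. David, S. Moran, and A. Yehudayoff, "On Statistical Learning via the Lens of Compression," arXiv:1610.03592 (2016).
14. S. Hanneke, A. Kontorovich, and M. Sadigurschi, "Sample Compression for Real-Valued Learners," arXiv:1805.08254 (2018).
15. S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang, "PAC Learning with Multiple Correct Answers," arXiv:2611.05133 (2026).
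16. S. Butler, M. T. Hajiaghayi, R. D. Kleinberg, and T. Leighton, "Hat Guessing Games," SIAM J. Discrete Math. **22**, 592–605 (2008).
17. R. Livni and S. Moran, "A Limitation of the PAC-Bayes Framework," *Proc. NeurIPS 2020*.
18. J. Nešetřil and V. Rödl, "Partitions of Finite Relational and Set Systems," J. Combin. Theory Ser. A **22**, 289–312 (1977).
19. F. G. Abramson and L. A. Harrington, "Models without Indiscernibles," J. Symbolic Logic **43**, 572–600 (1978).
20. P. Erdős, "On a Problem in Graph Theory," Math. Gazette **47**, 220–223 (1963).
21. T. Steinke and L. Zakynthinou, "Reasoning about Generalization via Conditional Mutual Information," *Proc. COLT 2020*.
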